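# A short proof of the global complexity bound of the Levenberg-Marquardt method for nonsmooth equations with a smooth merit function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the Levenberg-Marquardt method (LMM) of Ueda and Yamashita for equations $F(x)=0$, where $F$ is locally Lipschitz continuous and $f=\frac12\|F\|^2$ is continuously differentiable. They proved that $O(\epsilon^{-2})$ linear systems suffice to reach $\|\nabla f(x)\|\le\epsilon$, provided that the initial level set is compact, $\nabla f$ is Lipschitz continuous on an enlargement of that set, and the exponent in the damping parameter is at most one. We derive their theorem, including its explicit estimate, from one elementary lemma on rejected steps. The proof needs neither a Taylor estimate nor a bound on the step length. It allows every nonnegative exponent, and it assumes only that the generalized Jacobian is bounded and $\nabla f$ is Lipschitz continuous on the level set itself. We also recover their logarithmic bound under a regularity assumption and their results on the nonlinear complementarity problem.

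**Keywords** Levenberg-Marquardt methods, Global complexity bound, Nonsmooth equations

**Mathematics Subject Classification (2000)** 90C56, 90C33, 49M15

## 1 Introduction

We are concerned with the equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz continuous and the merit function

$$f(x):=\tfrac12\|F(x)\|^2 \tag{2}$$

is continuously differentiable. Such equations arise as reformulations of the nonlinear complementarity problem (NCP) [1].

Extending their work on smooth mappings [2], Ueda and Yamashita [3, Theorem 4.2] bounded the number of linear systems that a Levenberg-Marquardt method (LMM) solves before it finds a point with $\|\nabla f(x)\|\le\epsilon$. Their damping parameter has the form $\mu=\nu\|F(x)\|^\delta$. Their bound is $O(\epsilon^{-2})$ when $\delta\le1$, the initial level set $\Omega$ is compact, and $\nabla f$ is Lipschitz continuous on a prescribed enlargement of $\Omega$. The proof passes through seven lemmas, and its main task is to show that a step is accepted when $\mu$ is large. For this purpose it bounds the step, confines the trial point to the enlarged set, and estimates an integral remainder to show that the model lies above $f$ at that point.

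Several later analyses treat related methods. The simplest one known to us is that of Marumo, Okuno and Takeda [4], which rests on a separate majorization lemma for the model. Its Lipschitz condition is imposed only along segments in the level set, but it is a condition on the Jacobian of $F$, so nonsmooth mappings are not covered. Symoens, Rahimi and Ahookhosh [5] study an inexact nonmonotone LMM, also for smooth $F$. Rahbarnia, Monnet and Orban [6] analyze a regularized quasi-Newton method with a least squares variant, under Lipschitz conditions along the computed steps.

In this paper, we do not estimate $f$ at the trial point at all. When a step is rejected, we minimize $f$ plus a linear term along that step. The minimizer automatically belongs to $\Omega$, and its first-order condition gives $\mu\le2L$, where $L$ is a Lipschitz constant of $\nabla f$ on $\Omega$. This observation replaces Lemmas 3.2, 3.3, 3.4, 4.1 and 4.2 of [3]. The enlarged set and the restriction $\delta\le1$ disappear with those lemmas. Besides the constant $L$, we need only a bound on the generalized Jacobian over $\Omega$.

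The auxiliary function comes from the theory of line searches; see Moré and Thuente [7] and [8, Lemma 3.1]. Combining a slope condition with a Lipschitz condition goes back to Wolfe [9] and Zoutendijk; see [8, Theorem 3.2]. The formula for the predicted reduction appears in [3], and the final count of accepted and rejected steps is the usual one [3, 10, 11]. Our contribution is to apply the line search device to the rejected steps of the LMM. All of these ingredients are proved below.

Section 2 recalls the generalized Jacobian. Section 3 states the LMM and proves the lemma on rejected steps. Section 4 proves the main theorem and the logarithmic bound. Section 5 treats the NCP, and Section 6 contains some final comments.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\lambda_{\min}$ for the smallest eigenvalue of a symmetric matrix, and $B(0,r)$ for the closed ball of radius $r$ about the origin. Jacobians of $F$ are $m\times n$ matrices.

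## 2 Preliminaries

We recall one definition [12] and two of its immediate consequences.

**Definition 2.1.** *The generalized Jacobian $\partial F(x)$ of a locally Lipschitz continuous mapping $F$ is the convex hull of all limits of Jacobians $F'(z^i)$, where $z^i\to x$ and $F$ is differentiable at each $z^i$.*

**Remark 2.1.** On an open ball, the Jacobians of $F$ are bounded in norm by a Lipschitz constant of $F$ on that ball. Hence $\partial F$ is bounded on bounded sets. The points of differentiability are dense by Rademacher's theorem, so $\partial F(x)$ is nonempty.

**Remark 2.2.** If $f$ is continuously differentiable, then $\nabla f(x)=J^TF(x)$ for every $J\in\partial F(x)$. Indeed, the chain rule gives $\nabla f(z)=F'(z)^TF(z)$ wherever $F$ is differentiable, and this identity is preserved by limits and convex combinations.

## 3 The Levenberg-Marquardt method

In this section, we state the method of [3] and examine a single step. We write $F_k:=F(x^k)$ and $g_k:=\nabla f(x^k)$, and we work in the following setting.

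**Assumption 3.1.** *$F$ is locally Lipschitz continuous, and $f$ is continuously differentiable.*

The method below is that of [3], written with one running parameter $\nu$.

**The Levenberg-Marquardt Method**

**Step 0:** Fix $x^0\in\mathbb R^n$ and
$$0<\epsilon<1,\quad \nu_0>0,\quad \delta\ge0,\quad 0<\gamma_1<1<\gamma_2,\quad 0<\eta_1\le\eta_2\le1.$$
Put $k:=0$ and $\nu:=\nu_0$.

**Step 1:** Take any $J_k\in\partial F(x^k)$, so that $g_k=J_k^TF_k$. Stop if $\|g_k\|\le\epsilon$.

**Step 2:** Put $\mu:=\nu\|F_k\|^\delta$ and $H:=J_k^TJ_k+\mu I$. Solve $Hd=-g_k$, and compute
$$\Delta:=f(x^k)-\tfrac12\|F_k+J_kd\|^2-\tfrac12\mu\|d\|^2,\qquad \rho:=\frac{f(x^k)-f(x^k+d)}{\Delta}.$$
If $\rho<\eta_1$, replace $\nu$ by $\gamma_2\nu$ and repeat Step 2.

**Step 3:** If $\rho\ge\eta_2$, replace $\nu$ by $\gamma_1\nu$. Put $x^{k+1}:=x^k+d$ and $k:=k+1$, and return to Step 1.

We call one execution of Step 2 a *trial* at $x^k$. It is *rejected* if $\rho<\eta_1$ and *accepted* otherwise.

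At every trial we have $g_k\ne0$, and hence $F_k\ne0$, $\mu>0$ and $d\ne0$. Expanding the square gives $\Delta=-g_k^Td-\frac12d^THd$. Since $Hd=-g_k$, it follows that

$$2\Delta=-g_k^Td=d^THd=g_k^TH^{-1}g_k. \tag{3}$$

The eigenvalues of $H$ lie in $[\mu,\|J_k\|^2+\mu]$, and therefore

$$2\Delta\ge\mu\|d\|^2>0,\qquad 2\Delta\ge\frac{\|g_k\|^2}{\|J_k\|^2+\mu}. \tag{4}$$

Now we prove the key lemma. It says that a rejection always shows up in the gradient at a point where $f$ has not increased.

**Lemma 3.1.** *Suppose that Assumption 3.1 is satisfied and that a trial at $x^k$ is rejected. Then some point $y=x^k+td$ with $0<t<1$ satisfies*

$$f(y)\le f(x^k)\qquad\text{and}\qquad \mu\|d\|\le2\|\nabla f(y)-g_k\|.$$

**Proof.** Let $h(s):=f(x^k+sd)+s\Delta$. By (3) and $\rho<\eta_1\le1$,

$$h'(0)=-\Delta<0,\qquad h(1)-h(0)=(1-\rho)\Delta>0.$$

Thus $h$ attains its minimum over $[0,1]$ at an interior point $t$, where $h'(t)=0$. For $y:=x^k+td$ we obtain $f(y)\le h(t)\le h(0)=f(x^k)$ and, by (4),

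$$\tfrac12\mu\|d\|^2\le\Delta=h'(t)-h'(0)=(\nabla f(y)-g_k)^Td\le\|\nabla f(y)-g_k\|\,\|d\|.\qquad\square$$

**Remark 3.1.** The lemma also shows that Assumption 3.1 alone makes each inner loop finite, as in [3, Theorem 3.1]. Otherwise $\mu\to\infty$ at a fixed $x^k$, so that $\mu d\to-g_k$ and $y\to x^k$, and the lemma gives $g_k=0$. The proofs below do not need this remark.

## 4 Global complexity bound

Let $K_{\rm outer}$ be the number of accepted trials. Let $K_{\rm total}$ be the number of all trials, that is, the number of linear systems solved. We estimate them under the following assumption on the level set

$$\Omega:=\{x\in\mathbb R^n\mid f(x)\le f(x^0)\},$$

which need not be convex or bounded.

**Assumption 4.1.** *There are positive constants $U_J$ and $L$ such that*

(a) *$\|J\|\le U_J$ for all $x\in\Omega$ and $J\in\partial F(x)$;*

(b) *$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.*

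We use two constants, both independent of $\epsilon$:

$$M:=\max\left(\nu_0\|F_0\|^\delta,\ 2\gamma_2L\right),\qquad p:=\frac{\eta_1}{2(U_J^2+M)}.$$

If $\|g_0\|\le\epsilon$, no trial is made. The main theorem covers the remaining case.

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 4.1 are satisfied and that $\|g_0\|>\epsilon$. Then the LMM terminates, and*

$$K_{\rm outer}\le\frac{f(x^0)}{p\,\epsilon^2},\qquad K_{\rm total}\le1+\log_{\gamma_2}\left(\frac{MU_J^\delta}{\nu_0\,\epsilon^\delta}\left(\frac{\gamma_2}{\gamma_1}\right)^{K_{\rm outer}-1}\right).$$

*In particular, $K_{\rm total}=O(\epsilon^{-2})$.*

**Proof.** An accepted trial decreases $f$ and does not increase $\nu$. Hence all iterates lie in $\Omega$, and an acceptance does not increase $\mu$. At a rejected trial, the point $y$ of Lemma 3.1 lies in $\Omega$, so that
$$\mu\|d\|\le2L\|y-x^k\|\le2L\|d\|.$$
Thus $\mu$ can grow only by the factor $\gamma_2$, and only from a value at most $2L$. Consequently, $\mu\le M$ at every trial.

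By (4), every accepted trial then satisfies

$$f(x^k)-f(x^{k+1})\ge\eta_1\Delta\ge p\|g_k\|^2. \tag{5}$$

Since $f\ge0$ and $\|g_k\|>\epsilon$, summing (5) gives the bound on $K_{\rm outer}$.

If the $N$-th trial is made at $x^k$, it is preceded by $k$ acceptances and $N-1-k$ rejections. Hence $\nu_0\gamma_1^k\gamma_2^{N-1-k}\|F_k\|^\delta\le\mu\le M$, which gives

$$N\le1+\log_{\gamma_2}\left(\frac{M}{\nu_0\|F_k\|^\delta}\left(\frac{\gamma_2}{\gamma_1}\right)^k\right). \tag{6}$$

Here $k\le K_{\rm outer}$ and $\|F_k\|\ge\|g_k\|/U_J>\epsilon/U_J$. Therefore $N$ is bounded, and the LMM terminates. Its last trial has $N=K_{\rm total}$ and $k=K_{\rm outer}-1$, so (6) gives the bound on $K_{\rm total}$. $\square$

**Remark 4.1.** Theorem 4.1 contains [3, Theorems 4.1 and 4.2]. Those theorems assume that $\delta\le1$, that $\Omega$ is compact, and that $\nabla f$ is $L$-Lipschitz on $\Omega+B(0,U_JU_F^{1-\delta}/\nu_0)$, where $U_F$ bounds $\|F\|$ on $\Omega$. By Remark 2.1, these conditions imply our Assumption 4.1. With $U_{\nu F}:=\gamma_2\max(U_J^2,\nu_0U_F^\delta,4L)$, the conclusions in [3] are

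$$K_{\rm outer}\le\left\lceil\frac{2(U_J^2+U_{\nu F})f(x^0)}{\eta_1\epsilon^2}+1\right\rceil,\qquad K_{\rm total}\le\left\lceil1+\log_{\gamma_2}\left(\frac{U_{\nu F}U_J^\delta}{\nu_0\,\epsilon^\delta}\left(\frac{\gamma_2}{\gamma_1}\right)^{K_{\rm outer}}\right)\right\rceil.$$

The second of them tacitly requires $\gamma_1>0$ and $K_{\rm outer}\ge1$. Both follow from Theorem 4.1, because $M\le U_{\nu F}$ and $\gamma_2/\gamma_1>1$.

**Remark 4.2.** If $\nabla f$ were $L$-Lipschitz on all of $\mathbb R^n$, the familiar inequality $f(x^k+d)\le f(x^k)+g_k^Td+\frac L2\|d\|^2$ would also bound $\mu$ at a rejected trial. Under the local hypothesis of [3], that inequality becomes available only after the whole segment from $x^k$ to $x^k+d$ has been placed in the region where the hypothesis holds. Lemma 3.1 makes both the inequality and this localization unnecessary.

Next, we consider the *modified LMM* of [3], whose stopping test in Step 1 is $\|F_k\|\le\hat\epsilon$ for a given $\hat\epsilon>0$. Let $\hat K_{\rm total}$ be its number of trials. We impose the same regularity condition as [3, Theorem 4.3].

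**Assumption 4.2.** *For some $\sigma>0$, every $J_k$ satisfies $\lambda_{\min}(J_kJ_k^T)\ge\sigma$.*

**Theorem 4.2.** *Suppose that Assumptions 3.1, 4.1 and 4.2 are satisfied and that $\|F_0\|>\hat\epsilon$. Then*

$$\hat K_{\rm total}\le1+\frac{\log_{\gamma_2}(\gamma_2/\gamma_1)}{p\sigma}\,\ln\frac{\|F_0\|}{\hat\epsilon}+\log_{\gamma_2}\frac{M}{\nu_0\,\hat\epsilon^\delta}.$$

*In particular, $\hat K_{\rm total}=O(\log\hat\epsilon^{-1})$.*

**Proof.** At every trial, $\|g_k\|^2\ge\sigma\|F_k\|^2=2\sigma f(x^k)>0$. The derivations of (5) and (6) used the stopping test only to ensure $g_k\ne0$, so both inequalities remain valid. By (5),

$$f(x^{k+1})\le(1-2p\sigma)f(x^k)\le e^{-2p\sigma}f(x^k).$$

A trial at $x^k$ therefore requires $\hat\epsilon<\|F_k\|\le e^{-p\sigma k}\|F_0\|$, whence $k<(p\sigma)^{-1}\ln(\|F_0\|/\hat\epsilon)$. Substituting this and $\|F_k\|>\hat\epsilon$ into (6) proves the theorem. $\square$

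## 5 Application to the nonlinear complementarity problem

For completeness, we deduce the results of [3, Section 5], now for every $\delta\ge0$. Given $G:\mathbb R^n\to\mathbb R^n$, the NCP asks for $x\ge0$ with $G(x)\ge0$ and $x^TG(x)=0$. It is equivalent to (1) for the Fischer-Burmeister mapping [13], whose $i$-th component is

$$\sqrt{x_i^2+G_i(x)^2}-x_i-G_i(x).$$

In this section, $F$ denotes this mapping.

**Assumption 5.1.** *$G$ is differentiable, and its Jacobian is locally Lipschitz continuous.*

Under this assumption, it is known that Assumption 3.1 holds and that $\nabla f$ is Lipschitz continuous on bounded sets [14, 15].

**Theorem 5.1.** *Suppose that Assumption 5.1 is satisfied and that the iterates of the LMM stay in a bounded set $X$ independent of $\epsilon$. Then $K_{\rm total}=O(\epsilon^{-2})$.*

**Proof.** The proof of Theorem 4.1 used Assumption 4.1 only to obtain $\|J_k\|\le U_J$ and, at rejected trials, $\mu\le2L$. Remark 2.1 supplies $U_J$. Let $L$ be a Lipschitz constant of $\nabla f$ on $X+B(0,1)$, chosen so large that $\|\nabla f\|\le2L$ on $X$. If a rejected trial has $\|d\|\le1$, then Lemma 3.1 gives $\mu\le2L$. If it has $\|d\|>1$, then (3) and (4) give $\mu\le\|g_k\|/\|d\|\le2L$. $\square$

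The logarithmic bound needs a further condition on $G$.

**Assumption 5.2.** *$G$ is a uniform P-function: for some $\alpha>0$,*
$$\max_i\,(x_i-y_i)(G_i(x)-G_i(y))\ge\alpha\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^n.$$

Under Assumptions 5.1 and 5.2, the following facts are known [14, 16, 17, 18]. The set $\Omega$ is compact, and every matrix in every $\partial F(x)$ is nonsingular. The NCP has exactly one solution $x^*$, and there is a constant $c>0$ with $\|x-x^*\|\le c\|F(x)\|$ on $\Omega$.

**Theorem 5.2.** *Suppose that Assumptions 5.1 and 5.2 are satisfied. Then the modified LMM stops after $O(\log\hat\epsilon^{-1})$ trials at a point $\hat x$ with $\|\hat x-x^*\|\le c\hat\epsilon$.*

**Proof.** Assumption 4.1 holds because $\Omega$ is compact. The graph of $\partial F$ is closed [12, Proposition 2.6.2], so $\bigcup_{x\in\Omega}\partial F(x)$ is a compact set of nonsingular matrices. This gives Assumption 4.2, and Theorem 4.2 applies. The estimate of the distance follows from $\hat x\in\Omega$ and $\|F(\hat x)\|\le\hat\epsilon$. $\square$

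## 6 Concluding remarks

We have obtained the $O(\epsilon^{-2})$ bound of Ueda and Yamashita from a one-dimensional minimization and a count of trials. Beyond Assumption 3.1, the proof needs only a bounded generalized Jacobian and a Lipschitz continuous gradient on the initial level set. It does use the exact solution of the linear system, through (3). It would be of interest to see which inexact or constrained versions of the LMM admit an equally short analysis.
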